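# Synthesis of Covert Attackers Against Unknown Supervisors with Unobservable Controllable Events: Decidability and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sensor-actuator attackers that must stay covert and be able to reach damage against every safe supervisor consistent with a finite set of observations. Tai, Lin, Zhu and Su synthesized the supremal such attacker in doubly exponential time, assuming that all controllable events are observable. We remove this assumption from their model. The existence of an attacker and the existence of a supremal attacker are both EXPSPACE-complete. Whenever an attacker exists, a maximal one can be computed in doubly exponential time, and it is supremal if any attacker is. Doubly exponentially many states can be necessary with just one unobservable controllable event. If all controllable events are observable, synthesis takes singly exponential time and existence is PSPACE-complete. For the stronger damage-nonblocking goal, existence is 2EXPTIME-complete in general and EXPTIME-complete when all controllable events are observable.

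*Index terms:* discrete-event system, covert attack, partial observation, unknown supervisor, supremality, computational complexity

## I. Introduction

In an event-level model of a cyber-physical system, an attacker may alter both what a supervisor observes and what it commands. The attacker is covert if it cannot be detected before damage occurs. Synthesizing such attackers is one way to assess a control system's vulnerability.

For a known supervisor, covert sensor attackers are synthesized in [5], [6], and covert actuator attackers in [4]. The last work treats damage-reachable and damage-nonblocking goals, and suggests without proof that doubly exponential time is unavoidable in its setting. In [3], the adversary knows only the plant and finitely many observations, and a sound but incomplete procedure is given. The closest result to ours is that of Tai, Lin, Zhu and Su [1], with an earlier version in [2]. If every controllable event is observable ($\Sigma_c\subseteq\Sigma_o$), they compute the supremal covert damage-reachable attacker in doubly exponential time. They leave three questions open: decidability without $\Sigma_c\subseteq\Sigma_o$, tightness of the doubly exponential bound, and synthesis for the damage-nonblocking goal. Unknown supervisors have since been considered in opacity enforcement [7], where the intruder is passive. Robust nonblocking control of a family of plants is studied in [8].

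We answer all three questions in the model of [1].

- **The assumption $\Sigma_c\subseteq\Sigma_o$ is removed.** We decide whether a successful attacker exists and construct a maximal one. We also decide whether it is supremal, which is always the case if the attackable actuator events are observable.
- **The complexity is determined.** Under the assumption of [1], we save one exponential. Without it, a doubly exponential number of attacker states is sometimes necessary.
- **The damage-nonblocking goal is solved.** We decide existence and construct an attacker in general. Under $\Sigma_c\subseteq\Sigma_o$ we construct the supremal one.

The existence problems have the following complexity.

| Goal | $\Sigma_c\subseteq\Sigma_o$ | General case |
|---|---|---|
| Covert and damage-reachable | PSPACE-complete | EXPSPACE-complete |
| Damage-nonblocking | EXPTIME-complete | 2EXPTIME-complete |

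The method of [1] rests on a least permissive consistent supervisor. In general there is none, and different supervisors may have to be defeated along different plant strings. We show that exponentially many damage strings always suffice, and we search for them simultaneously.

Several ingredients are borrowed. The model, and the idea of embedding all consistent safe supervisors in one automaton, come from [1]. Belief constructions and lower bounds by hidden checks go back to Reif [9]. Locally maximal decisions above a required behavior are used by Yin and Lafortune [10]. The encoding of computations as words is standard [11], [12].

Section II fixes notation and Section III describes the components. Section IV gives the procedures and theorems, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

The event set is partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ into controllable and uncontrollable, and observable and unobservable, events. The set of commands is $\Gamma=\{\gamma\subseteq\Sigma:\Sigma_{uc}\subseteq\gamma\}$. The closed behavior of an automaton $H$ is $L(H)$. A map on strings is *finite-state* if a finite Moore machine computes it. Set-valued maps are compared and united pointwise.

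We write $n$ for the input size. Exponential means $2^{\mathrm{poly}(n)}$, and doubly exponential means $2^{2^{\mathrm{poly}(n)}}$. Hardness refers to polynomial-time many-one reductions. We use two published facts.

*Fact 1* [12], [13]. Nondeterminism does not enlarge PSPACE or EXPSPACE. Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME.

An *alternating Büchi tree automaton* reads a labelling of the tree $Y^*$. For each state and label, a positive Boolean formula over pairs (direction, state) specifies which copies to send to the children. A run accepts if every infinite branch of copies visits accepting states infinitely often.

*Fact 2* [14]–[16]. For such an automaton with $r$ states and description length $l$, nonemptiness is decidable in time $\mathrm{poly}(l)\,2^{\mathrm{poly}(r,|Y|)}$. If it is nonempty, an accepted finite-state labelling can be computed within the same bound.

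## III. Component Models Under Sensor-Actuator Attack

### A. Plant, unknown supervisor and observations

The plant is a deterministic automaton $G=(Q,\Sigma,\xi,q^{init})$ with a set $Q_d$ of deadlocked damage states. For $X\subseteq Q$, let $UR_\gamma(X)$ be the set of states reachable from $X$ by strings over $\gamma\cap\Sigma_{uo}$. For $\sigma\in\Sigma_o$, put
$$Post(X,\gamma,\sigma)=\begin{cases}\xi(UR_\gamma(X),\sigma),&\sigma\in\gamma,\\ \emptyset,&\sigma\notin\gamma.\end{cases}$$
Both operators are monotone in $X$ and $\gamma$.

A supervisor is a finite-state map $S:\Sigma_o^*\to\Gamma$. Its monitor maintains the estimate
$$X_\varepsilon=\{q^{init}\},\qquad X_{w\sigma}=Post(X_w,S(w),\sigma).$$
Thus $X_w\ne\emptyset$ exactly when $w$ can be observed without an attack.

The observations form a finite prefix-closed set $O=L(M_o)\subseteq\Sigma_o^*$, where $M_o$ is deterministic with state set $Q_o$. Complete $M_o$ by a sink $\bot$. Write $m\cdot\sigma$ for its transitions and $m_w$ for the state reached by $w$.

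*Definition III.1 (Admissibility).* A supervisor is *safe* if $UR_{S(w)}(X_w)\cap Q_d=\emptyset$ for all $w$. It is *consistent* if $X_w\neq\emptyset$ for all $w\in O$. It is *admissible* if it is both.

As in [1], at least one admissible supervisor is assumed to exist.

### B. The loop under attack

Let $\Sigma_{s,a}\subseteq\Sigma_o$ be the compromised sensor events and $\Sigma_{c,a}\subseteq\Sigma_c$ the attackable actuator events. The attacked loop has alphabet $\Sigma\cup\Sigma_{s,a}^\#\cup\Gamma\cup\{stop\}$, where $\rho^\#$ means that the attacker reports $\rho$.

We describe operationally the product $B_S=G\|CE^A\|AC\|BT(S)^A$ of [1]. A configuration consists of a plant state $q$, a phase $p$, and the word $w$ delivered to the supervisor so far. Initially it is $(q^{init},\mathrm{cmd},\varepsilon)$. To *deliver* $\rho$ is to replace $w$ by $w\rho$ and enter phase end.

- **R1.** In phase cmd, if $X_w\ne\emptyset$, the command $S(w)$ occurs and the phase becomes run.
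- **R2.** A plant event $\sigma$ defined at $q$ can occur in phase run if $\sigma\in S(w)\cup\Sigma_{c,a}$, and in phase idle if $\sigma\in\Sigma_{uc}$. The plant moves to $\xi(q,\sigma)$.
  - If $\sigma\in\Sigma_{uo}$, the phase is unchanged.
  - If $\sigma\in\Sigma_o-\Sigma_{s,a}$, it is delivered.
  - If $\sigma\in\Sigma_{s,a}$, the phase becomes edit. For $\sigma\in\Sigma_{s,a}-\Sigma_{c,a}$, this transition also requires $X_{w\sigma}\ne\emptyset$.
- **R3.** In phase edit, $\rho^\#$ delivers $\rho$ (replacement), and $stop$ leads to phase idle (deletion).
- **R4.** In phase end, $stop$ leads to phase cmd.

A *damage string* ends with $q\in Q_d$. An *exposing string* ends with $X_w=\emptyset$ and $q\notin Q_d$.

*Remark III.1.* The last requirement in R2 reproduces the definition of $BT(S)^A$ in [1]. All proofs below remain valid if it is dropped.

### C. Sensor-actuator attacker

The attacker observes $Y=\Sigma_o\cup\Sigma_{s,a}^\#\cup\{stop\}$ and controls $C=\Sigma_{c,a}\cup\Sigma_{s,a}^\#\cup\{stop\}$. Let $P$ be the projection onto $Y^*$, whose elements we call *histories*.

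An attacker is a finite-state map $A:Y^*\to2^C$. Its language $L(A)$ consists of the strings in which every prefix $se$ with $e\in C$ satisfies $e\in A(P(s))$. This is the Moore-machine form of the attacker automata of [1].

**Example III.1.** For $i=1,2$, let the plant have transitions
$$0\xrightarrow{c_i}i\xrightarrow{o}i'\xrightarrow{a_i}\text{damage}.$$
Here $c_i$ is controllable and unobservable, $o$ is uncontrollable and observable, and $a_i$ is controllable and observable. Take $\Sigma_{c,a}=\{a_1,a_2\}$, $\Sigma_{s,a}=\emptyset$ and $O=\{\varepsilon,o\}$.

An admissible supervisor must enable $c_1$ or $c_2$, and either choice alone is possible. The attacker that allows everything is covert and reaches damage against every admissible supervisor. However, no single plant string does so against all of them. The under-approximating supervisor of [1] disables both $c_i$, so that procedure finds no attacker.

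## IV. Synthesis of Covert Attackers Against Unknown Supervisors

*Definition IV.1 (Goals).* Against $S$, an attacker $A$ is

- *covert* if $L(B_S)\cap L(A)$ contains no exposing string;
- *damage-reachable* if this language contains a damage string;
- *damage-nonblocking* if each of its strings extends within it to a damage string.

The last property implies the other two, because no plant event follows an exposing string.

*Definition IV.2 (Success).* An attacker is *successful* if it is covert and damage-reachable against every admissible supervisor. It is *strongly successful* if it is damage-nonblocking against every admissible supervisor. Below, "covert" alone means covert against every admissible supervisor.

*Definition IV.3 (Supremality).* Write $A'\preceq A$ if $L(B_S)\cap L(A')\subseteq L(B_S)\cap L(A)$ for every admissible $S$. A member $A$ of a class of attackers is *supremal* if $A'\preceq A$ for all members $A'$. It is *maximal* if $A\preceq A'$ implies $A'\preceq A$ for all members $A'$.

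**Problem 1.** Given $G$, $M_o$ and the event sets, decide whether a successful attacker exists and whether a supremal one exists. Construct them when they do.

**Problem 2.** Given the same data, decide whether a strongly successful attacker exists, and construct one when it does.

### A. Main idea

Covertness can be checked on one automaton that contains the behavior of all admissible supervisors. Damage-reachability is harder, since every supervisor needs a witness.

Enabling more events never destroys a witness. Outside $O$, we may therefore assume that the supervisor disables all controllable events. Inside $O$, it can still behave in doubly exponentially many ways. A single string, however, depends only on the commands along one word of $O$, and there are only exponentially many such command sequences. One witness per sequence is enough.

### B. Solution methodology

**Step 1: Admissible commands.** Let $W$ be the largest set of pairs $(m,X)\in(Q_o\cup\{\bot\})\times2^Q$ such that each pair has a command $\gamma$ satisfying

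1. $X\ne\emptyset$ or $m=\bot$;
2. $UR_\gamma(X)\cap Q_d=\emptyset$;
3. $(m\cdot\sigma,Post(X,\gamma,\sigma))\in W$ for all $\sigma\in\Sigma_o$.

Let $Adm(m,X)$ be the set of these commands. Iterated removal of pairs computes $W$ and $Adm$ in exponential time.

*Lemma IV.1.*

a) $S$ is admissible iff $S(w)\in Adm(m_w,X_w)$ for all $w$.

b) If $(\bot,X)\in W$, then $\Sigma_{uc}\in Adm(\bot,X)$.

c) If $\Sigma_c\subseteq\Sigma_o$ and $(m,X)\in W$, then $\gamma^\downarrow(m)=\Sigma_{uc}\cup\{\sigma\in\Sigma_o:m\cdot\sigma\neq\bot\}$ is the least element of $Adm(m,X)$.

*Proof:* See Appendix A. ∎

**Step 2: Construction of $H$.** The automaton $H$ has a set $Z$ of states $(q,p,m,X,\gamma,\tau)$. Its initial state is
$$z_0=(q^{init},\mathrm{cmd},m_\varepsilon,\{q^{init}\},\Sigma_{uc},\varepsilon).$$
It follows R1–R4 with $X$, $\gamma$ and $Post(X,\gamma,\sigma)$ in place of $X_w$, $S(w)$ and $X_{w\sigma}$, subject to two changes:

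- R1 may issue any command of $Adm(m,X)$, which is then stored as $\gamma$.
- Delivering $\rho$ replaces $(m,X,\gamma)$ by $(m\cdot\rho,Post(X,\gamma,\rho),\Sigma_{uc})$.

The *record* $\tau=\gamma_0o_1\gamma_1\cdots$ lists the commands and delivered events for as long as the delivered word stays in $O$. No transition condition depends on it. Words of $O$ have length less than $|Q_o|$, so the number $\kappa$ of records and the size of $H$ are exponential. We write $\tau(s)$ for the record after $s$. Damage states and exposing states of $H$ are defined as before.

*Lemma IV.2.* $L(H)$ is the union of $L(B_S)$ over all admissible $S$. On a common string, $H$ and $B_S$ have the same plant state, phase and estimate.

*Proof:* See Appendix A. ∎

Let $F$ be the set of restrictions to $O$ of admissible supervisors. By Lemma IV.1, a map $f:O\to\Gamma$ lies in $F$ iff $f(w)\in Adm(m_w,X_w)$ for all $w\in O$, with the estimates computed from $f$. This can be tested in exponential time.

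The map $f$ *matches* a record if $f(o_1\cdots o_i)=\gamma_i$ for every command $\gamma_i$ in the record. A path of $H$ is *lean* if every command it issues while $m=\bot$ equals $\Sigma_{uc}$.

Put $L(H/A)=L(H)\cap L(A)$. A string $s\in L(H/A)$ is *served* if, for every $f\in F$ matching $\tau(s)$, it has a lean continuation $t$ such that $st$ is a damage string of $L(H/A)$ and $f$ matches $\tau(st)$.

*Theorem IV.1.*

a) $A$ is successful iff $L(H/A)$ has no exposing string and $\varepsilon$ is served.

b) $A$ is strongly successful iff every string of $L(H/A)$ is served.

c) $A'\preceq A$ iff $L(H/A')\subseteq L(H/A)$.

d) If $\Sigma_c\subseteq\Sigma_o$, then a) and b) also hold with "served" replaced by "has a continuation to a damage string of $L(H/A)$ that issues only the commands $\gamma^\downarrow(m)$".

*Proof:* See Appendix B. ∎

**Step 3: Search for a family of witnesses.** A *decision* $d\subseteq C$ *allows* the events in $d$ and all events outside $C$. For $b\subseteq Z$, define:

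- $cl_d(b)$, the states reachable from $b$ by allowed events outside $Y$;
- $next_d(b,y)$, the $y$-successors of $cl_d(b)$ if $y\in Y$ is allowed, and $\emptyset$ otherwise;
- $\mathit{eff}(b,d)$, the events of $d$ defined at some state of $cl_d(b)$.

The *beliefs* of $A$ are $b_A(\varepsilon)=\{z_0\}$ and $b_A(hy)=next_{A(h)}(b_A(h),y)$. Its *effective part* is
$$E_A(h)=\mathit{eff}(b_A(h),A(h))=\{e\in C: se\in L(H/A)\text{ for some }s\text{ with }P(s)=h\}.$$
The map $E_A$ is a finite-state attacker with the same beliefs as $A$, and $L(H/E_A)=L(H/A)$. Moreover, $A'\preceq A$ iff $E_{A'}\le E_A$.

Let $Z_{safe}$ be the set of states from which no string of events outside $C$ reaches an exposing state. A decision $d$ is *safe at* $b$ if $cl_d(b)$ and all sets $next_d(b,y)$ lie in $Z_{safe}$. Every decision of a covert attacker is safe at the corresponding belief.

**Procedure 1** (nondeterministic).

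1. Create one node with belief $\{z_0\}$. Place between $1$ and $\kappa$ tokens on $z_0$, and set $T=\emptyset$.
2. In each round, replace every current node, with belief $b$, as follows.
   - Choose a decision $d$ that is safe at $b$.
   - Move each of its tokens along a lean path of allowed events outside $Y$.
   - Then, for each token, either move it along an allowed event of $Y$ or remove it. Removal is permitted only at a damage state, and adds that state's record to $T$.
   - Group the tokens that used the same $y\in Y$ into a child node with belief $next_d(b,y)$.
3. When no token remains, accept if every $f\in F$ matches some record in $T$.

Each node corresponds to a history, which need not be stored. We also permit one extra token, the *flag*, which occupies no state. In each round it is either removed or follows an arbitrary $y\in Y$ to the corresponding child node, creating that node if necessary.

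*Lemma IV.3.* An accepting computation defines a successful attacker, which takes the chosen decisions at visited histories and $\emptyset$ elsewhere. Conversely, for each successful $A$ and each history $h$, some accepting computation uses the decisions of $A$ and has its flag follow $h$.

*Proof:* See Appendix C. ∎

**Step 4: Synthesis of a maximal attacker.** Let $K$ be the set of strings traced by the ordinary tokens in an accepting computation. Put
$$A_K(h)=\{e\in C: se\text{ is a prefix of a string of }K\text{ for some }s\text{ with }P(s)=h\}.$$
Call $(h,b)$ *viable* if applying $A_K$ from history $h$ onward, starting in any state of $b$, never reaches an exposing state. A *candidate* at $(h,b)$ is a decision $d\supseteq A_K(h)$ such that $cl_d(b)$ has no exposing state and every pair $(hy,next_d(b,y))$ is viable.

**Procedure 2.** Define $\hat A$ by induction on histories. At history $h$ with belief $b$, choose a candidate $d$ for which $\mathit{eff}(b,d)$ is maximal under inclusion. Break ties by a fixed order.

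*Theorem IV.2.* With no assumption relating $\Sigma_c$ and $\Sigma_o$, the following hold.

a) Existence of a successful attacker is in EXPSPACE.

b) If one exists, a maximal successful attacker $\hat A$ can be computed in doubly exponential time.

c) Existence of a supremal successful attacker is in EXPSPACE. If one exists, then $\hat A$ is supremal.

d) If $\Sigma_{c,a}\subseteq\Sigma_o$ and a successful attacker exists, then a supremal one exists.

*Proof:* See Appendix C. ∎

**Example IV.1.** In Example III.1, each $f\in F$ is handled by a token passing through some $c_i\in f(\varepsilon)$. The tokens share their nodes until $a_1$ or $a_2$ is observed. The resulting $\hat A$ is supremal by d).

To see that d) needs its hypothesis, make $c_1,c_2$ attackable, put $O=\{\varepsilon\}$, and change the plant to
$$0\xrightarrow{c_i}i\xrightarrow{o}\text{damage}\quad(i=1,2),\qquad 1\xrightarrow{c_2}3\xrightarrow{o}4.$$
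Every admissible supervisor initially disables both $c_i$. Enabling either one alone is a successful attack, whereas enabling both permits exposure at state $4$. Hence no supremal attacker exists.

**Step 5: The damage-nonblocking goal.** Theorem IV.1 b) asks for witnesses after every string. A tree automaton can check this.

*Theorem IV.3.* With no assumption relating $\Sigma_c$ and $\Sigma_o$, Problem 2 is solvable in doubly exponential time.

*Proof:* See Appendix D. ∎

### C. Computational complexity

We first improve the bound of [1] under its own assumption.

*Theorem IV.4.* Suppose $\Sigma_c\subseteq\Sigma_o$. If a successful attacker exists, there is a supremal one with $O(|\Sigma|\,|Q_o|\,4^{|Q|})$ states. Existence can be decided, and this attacker computed, in exponential time. The same statements hold for strongly successful attackers. Existence of a successful attacker is in PSPACE.

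*Proof:* See Appendix E. ∎

*Theorem IV.5.* Consider instances with $|O|=2$ and $\Sigma_{c,a}\subseteq\Sigma_o$.

a) With exactly one unobservable controllable event, existence of a successful attacker is EXPSPACE-hard, and existence of a strongly successful attacker is 2EXPTIME-hard.

b) With $\Sigma_c\subseteq\Sigma_o$, these problems are PSPACE-hard and EXPTIME-hard, respectively.

c) There are instances as in a), of size polynomial in $\nu$, that have a strongly successful attacker and on which every successful attacker has at least $2^{2^\nu}$ states. For instances as in b), the same holds with $2^\nu$.

*Proof:* See Appendix F. ∎

*Corollary IV.1.* All four entries of the table in Section I hold. Existence of a supremal successful attacker is EXPSPACE-complete in general and PSPACE-complete under $\Sigma_c\subseteq\Sigma_o$.

*Proof:* Combine Theorems IV.2–IV.5. On the hard instances, Theorem IV.2 d) makes existence and supremal existence equivalent. ∎

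## V. Conclusions

Observation-assisted covert attacker synthesis is decidable without the assumption $\Sigma_c\subseteq\Sigma_o$, for both damage goals. That assumption accounts for one exponential in the complexity, and a single unobservable controllable event is enough to incur this cost. We have not treated infinite observation languages, or supremality for the damage-nonblocking goal when $\Sigma_c\not\subseteq\Sigma_o$.

## Appendix A. Proofs of Lemmas IV.1 and IV.2

*Lemma IV.1.* a) For admissible $S$, the set of pairs $(m_w,X_w)$ satisfies the conditions defining $W$, with the commands $S(w)$. It is therefore contained in $W$, and $S(w)\in Adm(m_w,X_w)$. Conversely, conditions 1 and 2 give consistency and safety.

b) Consider all pairs $(\bot,X')$ with $X'\subseteq X$ for some $(\bot,X)\in W$. By monotonicity, this set satisfies the defining conditions with the command $\Sigma_{uc}$.

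c) Let $\gamma\in Adm(m,X)$. If $m\cdot\sigma\ne\bot$, conditions 3 and 1 force $Post(X,\gamma,\sigma)\neq\emptyset$, so $\sigma\in\gamma$. Thus $\gamma^\downarrow(m)\subseteq\gamma$.

Both commands contain all unobservable events. Hence they have the same unobservable reach, and the same successor pair for every observable $\sigma\in\gamma^\downarrow(m)$. For any other observable $\sigma$, the successor under $\gamma^\downarrow(m)$ is $(\bot,\emptyset)$, which lies in $W$. So $\gamma^\downarrow(m)\in Adm(m,X)$. ∎

*Lemma IV.2.* By Lemma IV.1 a), $H$ simulates $B_S$ for each admissible $S$, with the stated components equal.

Conversely, a string $s\in L(H)$ issues at most one command at each delivered word. Let $S$ use these commands at these words, and a fixed element of $Adm(m_w,X_w)$ at every other $w$. The initial pair is in $W$, so by condition 3 this inductive definition never fails. Outside a finite set, $S(w)$ depends only on $(m_w,X_w)$, so $S$ is finite-state. It is admissible, and $s\in L(B_S)$. ∎

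## Appendix B. Proof of Theorem IV.1

Lemma IV.2 gives c). It also shows that $A$ is covert iff $L(H/A)$ has no exposing string. For a) and b), it remains to show that $s\in L(H/A)$ is served iff

$(*)$ for every admissible $S$ with $s\in L(B_S)$, the string $s$ extends to a damage string of $L(B_S)\cap L(A)$.

Suppose $s$ is served, and let $S$ be as in $(*)$. Its restriction $f$ to $O$ matches $\tau(s)$. Take the corresponding lean continuation $t$. A command of $t$ issued at a word $w$ equals $S(w)$ if $w\in O$, and equals $\Sigma_{uc}$ otherwise. In both cases it is contained in $S(w)$.

Replace each command of $t$ by that of $S$. By induction along $t$, the plant state, phase and delivered word are unchanged, while the estimate and current command can only grow. Every condition in R1–R4 is preserved under such growth, so we obtain a damage string of $B_S$. Commands lie outside $C\cup Y$, so this string is still in $L(A)$.

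Conversely, assume $(*)$, and let $f\in F$ match $\tau(s)$. Define $S$ to equal $f$ on $O$. Outside $O$, let it use the command of $s$ wherever $s$ issues one, and $\Sigma_{uc}$ elsewhere. This map is finite-state and agrees with every command of $s$.

By induction on $|w|$, we have $S(w)\in Adm(m_w,X_w)$. On $O$ this holds because $f\in F$. At words where $s$ issues a command, it holds because $s\in L(H)$. At the remaining words it follows from condition 3 and Lemma IV.1 b). Hence $S$ is admissible and $s\in L(B_S)$. The continuation supplied by $(*)$ issues commands only at words where $s$ issued none. It is therefore lean, and $f$ matches the final record.

For d), Lemma IV.1 c) shows that $\gamma^\downarrow(m_w)\subseteq S(w)$ for every admissible $S$. So the same replacement argument proves $(*)$ from a continuation with least commands. Conversely, apply $(*)$ to the supervisor that agrees with $s$ and otherwise issues $\gamma^\downarrow(m_w)$. It is admissible by Lemma IV.1 a) and c). ∎

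## Appendix C. Proofs of Lemma IV.3 and Theorem IV.2

*Lemma IV.3.* Distinct nodes have distinct histories, and the visited histories form a finite prefix-closed set. So the stated attacker $A_0$ is well defined and finite-state, and each node carries its belief.

A string of $L(H/A_0)$ with a visited history ends in some $cl_d(b)\subseteq Z_{safe}$. A string that leaves the visited histories does so at a state of some $next_d(b,y)\subseteq Z_{safe}$, and afterwards uses only events outside $C$. Hence $A_0$ is covert. The tokens trace lean damage strings of $L(H/A_0)$ with the records in $T$, so $\varepsilon$ is served.

Conversely, let $A$ be successful. For every record of a lean damage string in $L(H/A)$, select one such string. There are at most $\kappa$ selected strings, and every $f\in F$ matches one of their records. Let the tokens follow these strings and let the flag follow $h$. The decisions of $A$ are safe, so this computation accepts. ∎

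*Theorem IV.2.* a) Procedure 1 stores $T$, at most $\kappa+1$ beliefs, and the token positions. This takes exponential space. The final test enumerates the maps $O\to\Gamma$ one at a time, also in exponential space. Apply Lemma IV.3 and Fact 1.

b) The configuration graph of Procedure 1 has doubly exponential size. Graph search therefore finds an accepting computation, and its set $K$, in doubly exponential time.

Since $A_K\le A_0$, the attacker $A_K$ is covert and $(\varepsilon,\{z_0\})$ is viable. At a viable pair, $A_K(h)$ is a candidate, and every candidate leads to viable pairs. Thus $\hat A$ is well defined and covert. It permits all strings of $K$, so $\varepsilon$ is served.

Let $N_K$ be the set of histories of prefixes of $K$. If $h\notin N_K$, then $A_K$ is empty at $h$ and at all its extensions, so the choice in Procedure 2 depends only on the belief. Hence $\hat A$ is a Moore machine with states in $N_K\cup2^Z$, and it is successful. Viability is a reachability test in the product of $H$ and $A_K$, which gives the time bound.

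For maximality, let $A$ be covert with $\hat A\preceq A$. Then $A\ge E_A\ge E_{\hat A}\ge A_K$. Suppose $E_A\neq E_{\hat A}$, and take a shortest history $h$ at which they differ. Beliefs depend only on earlier effective decisions, so both attackers have the same belief $b$ at $h$. Since $A$ is covert and $A\ge A_K$, the decision $A(h)$ is a candidate at $(h,b)$. But $\mathit{eff}(b,A(h))\supsetneq\mathit{eff}(b,\hat A(h))$, contradicting the choice of $\hat A(h)$.

c) A maximal attacker is supremal whenever a supremal one exists. For the decision problem, suppose a successful attacker exists. We claim that a supremal one exists iff
$$J=E_{A_1}\cup E_{A_2}\ \text{ is covert for all successful }A_1,A_2.\tag{1}$$
If $A^*$ is supremal, then $J\le E_{A^*}$, so $J$ is covert. Conversely, take $A_1=\hat A$ in (1). Then $J$ is covert and $\hat A\preceq J$. The maximality just proved gives $A_2\preceq J\preceq\hat A$.

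To detect a failure of (1), run two copies of Procedure 1 whose flags follow the same guessed history. Simultaneously guess a string of $H$ with that history, storing only its current state. In each round, permit an event of $C$ only if it lies in $\mathit{eff}(b_1,d_1)\cup\mathit{eff}(b_2,d_2)$, computed at the two flagged nodes. Accept if the string is exposing and both copies accept.

By the two directions of Lemma IV.3, this test accepts iff (1) fails. It uses exponential space. Fact 1 and closure of EXPSPACE under complement finish the proof.

d) Here $C\subseteq Y$, so membership of $s$ in $L(A)$ depends only on $P(s)$. Let $s\in L(H/J)$. If $s$ has no event of $C$, it lies in both $L(A_i)$. Otherwise, let $s'e$ be its prefix ending at the last such event. For some $i$ we have $e\in E_{A_i}(P(s'))$, so some string with history $P(s')e$ lies in $L(A_i)$. Hence so do $s'e$ and $s$. Therefore $s$ is not exposing, and (1) holds. ∎

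## Appendix D. Proof of Theorem IV.3

Regard an attacker as a labelling of $Y^*$ by decisions. We build an alternating Büchi automaton with accepting states $z\in Z$, nonaccepting states $(z,\tau)$ for records $\tau$, and initial state $z_0$.

Set $\delta((z,\tau),d)=\mathrm{true}$ if a lean path of allowed events outside $Y$ leads from $z$ to a damage state with record $\tau$. Otherwise, let it be the disjunction of all $(y,(z',\tau))$ such that a lean path of allowed events outside $Y$, followed by an allowed $y\in Y$, leads from $z$ to $z'$.

Since these states are nonaccepting, a copy in $(z,\tau)$ succeeds exactly when the attacker permits a finite lean continuation from $z$ to damage with record $\tau$. Writing $\tau(z')$ for the record of $z'$, put
$$\delta(z,d)=\bigwedge_{y\in Y}\ \bigwedge_{z'\in next_d(\{z\},y)}(y,z')\ \wedge\bigwedge_{z'\in cl_d(\{z\})}\ \bigwedge_{\substack{f\in F\\ f\text{ matches }\tau(z')}}\ \bigvee_{\tau:\,f\text{ matches }\tau}\delta((z',\tau),d).$$
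The first conjunct follows all strings of $L(H/A)$. The second checks that each is served. By Theorem IV.1 b), the accepted finite-state labellings are exactly the strongly successful attackers.

The automaton has exponentially many states and $O(n)$ directions. Its description is computable in doubly exponential time. Fact 2 gives the result. ∎

## Appendix E. Proof of Theorem IV.4

By Theorem IV.1 d), we may delete the records from $H$. As $C\subseteq Y$, closures do not depend on decisions, and we write $cl$ and $next$ for the operators that allow everything. For any attacker, $b_A(h)$ is either empty or the set obtained from $\{z_0\}$ by applying $next$ along $h$.

*Number of beliefs.* Every nonempty belief has one of the following forms, where $V,X\subseteq Q$ and $\sigma\in\Sigma_o$:

1. $V\times\{p\}\times\{m\}\times\mathcal X\times\{\Sigma_{uc}\}$, with $p\in\{\mathrm{cmd},\mathrm{end}\}$ and $\mathcal X\subseteq\{X,\emptyset\}$;
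2. $V\times\{p\}\times\{m\}\times\{X\}\times\{\gamma\in Adm(m,X):\sigma\in\gamma\cup\Sigma_{c,a}\}$, with $p\in\{\mathrm{edit},\mathrm{idle}\}$.

We verify this by induction, starting from form 1. Unobservable plant events are uncontrollable, so $UR_\gamma=UR$ is independent of $\gamma$. From phase cmd, the closure adds the states with plant state in $UR(V)$, estimate $X\neq\emptyset$ and any command in $Adm(m,X)$.

The first observable plant event $\sigma$ moves $UR(V)$ to $\xi(UR(V),\sigma)$ and retains the commands with $\sigma\in\gamma\cup\Sigma_{c,a}$. For these commands, the last requirement in R2 is independent of $\gamma$. A compromised $\sigma$ therefore gives form 2. In phase idle only uncontrollable events occur, and they impose no further restriction on $\gamma$.

Delivering $\rho$ resets the command and yields the estimate $\xi(UR(X),\rho)$ or $\emptyset$, which gives form 1. Finally, $stop$ changes only the phase. So there are $O(|\Sigma|\,|Q_o|\,4^{|Q|})$ beliefs, each with a description of polynomial size.

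*Synthesis.* For a set $\mathcal B$ of nonempty beliefs, let $A_{\mathcal B}$ track the belief $b$ and allow $e\in C$ iff $next(b,e)\in\mathcal B$.

For the damage-reachable goal, let $\mathcal B$ consist of the nonempty beliefs contained in $Z_{safe}$. All nonempty beliefs of a covert attacker $A$ lie in $\mathcal B$, so $A\preceq A_{\mathcal B}$. If $\{z_0\}\in\mathcal B$, then $A_{\mathcal B}$ is itself covert, since $Z_{safe}$ is closed under events outside $C$.

By Theorem IV.1 d), a successful attacker thus exists iff $H$ has a damage string with least commands all of whose beliefs lie in $\mathcal B$. In that case $A_{\mathcal B}$ is supremal.

For the damage-nonblocking goal, let $\mathcal B$ be the largest set of nonempty beliefs such that, for every $b\in\mathcal B$:

- each nonempty $next(b,y)$ with $y\in Y-C$ lies in $\mathcal B$;
- each $z\in cl(b)$ has a path to damage with least commands along which the belief, updated from $b$, stays in $\mathcal B$.

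By Theorem IV.1 d), the nonempty beliefs of a strongly successful $A$ form a set with these properties. Hence they lie in $\mathcal B$, and $A\preceq A_{\mathcal B}$. Conversely, if $\{z_0\}\in\mathcal B$, these properties make $A_{\mathcal B}$ strongly successful. Iterated removal and graph reachability perform both constructions in exponential time.

*Polynomial space.* By Lemma IV.1 c), $(m,X)\in W$ iff no pair reachable from it under least commands violates condition 1 or 2. This is a reachability question on pairs of polynomial size, so it is in PSPACE. Consequently, so are membership in $Adm$, the transitions of $H$, and membership in $Z_{safe}$.

The description of a successor belief can be found by enumerating descriptions and comparing the sets state by state. We can therefore guess the required damage string event by event, keeping only the current state and belief. Fact 1 applies. ∎

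## Appendix F. Proof of Theorem IV.5

### 1) A word game

Let $\Delta$ be an alphabet of *letters*, disjoint from the *bits* $0,1$. A *play* is a word in $(\Delta\{0,1\})^*$, and each letter-bit pair is a *round*. The game is specified by deterministic finite automata $D_1,\dots,D_k$, with $k\geq1$, and optionally a nondeterministic finite automaton $N$.

A *marking* of a play $u$ is a factorization $u=u_1u_2u_3$ with $|u_1|$ even and $|u_2|$ odd. A play is *valid* if every $D_i$ accepts it and, when $N$ is present, $N$ accepts $u_2$ for every marking. The *winning* plays form the least set that contains the valid plays and contains $u$ whenever it contains $u\lambda0$ and $u\lambda1$ for some $\lambda\in\Delta$. We use only games with finitely many valid plays.

### 2) The plant

The plant has a real part and a decoy part. The real part has these transitions, for $j=0,1,2$ and $1\le i\le k$:
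$$q^{init}\xrightarrow{real}r_0,\qquad r_j\xrightarrow{tick}r'_j\xrightarrow{0,1}r_j,\qquad r_j\xrightarrow{fin}r''_j\xrightarrow{e_i}g,$$
$$r_0\xrightarrow{c}r_1,\qquad r'_1\xrightarrow{c}r'_2,\qquad r''_2\xrightarrow{e_0}g,\qquad g\xrightarrow{e_1}\text{damage}.$$
The event $decoy$ leads from $q^{init}$ to the decoy part, which contains no damage state. It generates the prefixes of the following words:

- all plays;
- $ue_i$, where $u$ is a play accepted by $D_i$;
- $u_1cu_2cu_3e_0$, where $u_1u_2u_3$ is a marking of a play and $N$ accepts $u_2$.

This language has a nondeterministic automaton of polynomial size. To make the plant deterministic, precede each transition of that automaton by its own fresh uncontrollable unobservable event. If $N$ is absent, omit $c$, $e_0$ and the states with $j>0$.

Put
$$\Sigma_{c,a}=\{real,decoy,tick,fin\},\quad \Sigma_{s,a}=\Sigma_{c,a}\cup\Delta,\quad O=\{\varepsilon,decoy\}.$$
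The controllable events are those of $\Sigma_{c,a}$, together with $c$. Only $c$ and the fresh events are unobservable. Any supervisor that initially enables $decoy$ and disables $real$ is admissible. Let $S_0$ be the one that enables no other controllable event at any time.

For a play $u$, let $\pi(u)$ be the following string of $B_{S_0}$. First $real$ occurs and is reported as $decoy$. Then, for each round $\lambda\beta$ of $u$, the event $tick$ occurs and is reported as $\lambda$, after which $\beta$ occurs. Commands and $stop$ events are inserted as R1 and R4 require, so that $\pi(u)$ ends at $r_0$ in phase run. Put $\pi^+(u)=\pi(u)\,fin\,stop$, in which $fin$ is deleted.

**Claim 1.** If $A$ is covert, every damage string of $L(B_{S_0})\cap L(A)$ has a prefix $\pi^+(u)$.

Such a string lies in the real part and does not use $c$. Deleting $real$ would leave the plant at $r_0$ in phase idle, where nothing can occur. Any report of $real$ other than $decoy$ is exposing. Reporting $tick$ as anything but a letter is exposing, and deleting it makes the following bit exposing. Finally, any report of $fin$ is exposing, either immediately or at the following $e_i$. This leaves only the stated form.

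**Claim 2.** If $A$ is covert and $\pi^+(u)\in L(A)$, then $u$ is valid.

After $\pi^+(u)$, each $e_i$ with $i\ge1$ can occur, and the attacker cannot prevent it. It leads to the non-damage state $g$, so the monitor must expect it. Hence $D_i$ accepts $u$.

Now fix a marking $u=u_1u_2u_3$. Modify $S_0$ to enable $c$ exactly after the words $decoy\,u_1$ and $decoy\,u_1u_2$. The new supervisor is admissible. Under it, the plant can execute $c$ at these two moments and otherwise follow $\pi^+(u)$, arriving at $r''_2$. This string is in $L(A)$, since $c$ and the commands lie outside $C\cup Y$.

The event $e_0$ can now occur, so the monitor must expect it. Any explanation in the decoy part needs a first $c$ at an even position of $u$ and a second at an odd position. The only possibility is the chosen marking. Hence $N$ accepts $u_2$.

**Claim 3.** If $A$ is successful, a valid play exists, and $A$ has more states than the number of rounds in a shortest valid play.

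By Claim 1, we can choose a shortest play $u$ with $\pi^+(u)\in L(A)$. It is valid by Claim 2. The states of $A$ after the strings $\pi(v)$, for the plays $v$ that are prefixes of $u$, are distinct. Otherwise we could remove the rounds between two equal states and shorten $u$.

**Claim 4.** A strongly successful attacker exists iff $\varepsilon$ is winning.

Let $A$ be strongly successful. Then $\pi(\varepsilon)\in L(A)$ by Claim 1. Whenever $\pi(u)\in L(A)$, Claims 1 and 2 give a valid extension $v$ of $u$ with $\pi^+(v)\in L(A)$. There are thus finitely many such $u$.

If $v=u$, then $u$ is winning. Otherwise let $\lambda$ be the next letter of $v$. After $\lambda$ is reported and the next command is issued, either bit can occur. Both resulting strings must extend to damage, so both $\pi(u\lambda0)$ and $\pi(u\lambda1)$ lie in $L(A)$. Backward induction shows that $\varepsilon$ is winning.

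Conversely, if $\varepsilon$ is winning, some strategy for choosing letters reaches a valid play within a bounded number of rounds, whatever the bits. The attacker first allows only $real$ and reports it as $decoy$. While the play is not valid, it allows only $tick$ and reports the letter prescribed by the strategy. At a valid play, it allows only $fin$ and deletes it. It always allows $stop$ in phase end. This attacker is finite-state.

Every admissible supervisor initially enables $decoy$, so its monitor expects all letters and bits of a play. By validity it also expects each $e_i$ with $i\geq1$. The event $e_0$ occurs only if the plant has executed $c$ twice, at the two cuts of a marking. The supervisor enabled $c$ at those moments, and $N$ accepts the middle factor, so $e_0$ is expected too. Every run can therefore continue to $g$ without detection, and then to damage.

### 3) Encoding computations

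Take an alternating Turing machine that uses $\ell$ cells and halts on every branch. Here $\ell=\nu$ or $\ell=2^\nu$, with $\nu$ polynomial in the input length. We may assume that each step is determined by an existential bit $\alpha$ followed by a universal bit $\beta$, either of which may be ignored. Write a configuration as a word of length $\ell$, with the state attached to the scanned cell. The next content of a cell is then a function $\varphi(x,y,z,\alpha,\beta)$ of its content $y$, its neighbors $x,z$, and the two bits.

The letters are two *headers* $\#_0,\#_1$, two *address letters*, and the *tiles* $(x,y,z,\alpha,\beta)$. A *block* is a tile, preceded when $\ell=2^\nu$ by an address of $\nu$ letters, least significant first. A *row* is a header followed by blocks. Every letter of a play is followed by a bit, but only the bits after headers matter. We require:

- **V1.** The play is a nonempty sequence of rows. The tiles of a row carry the index $\alpha$ of its header and the bit $\beta$ following that header. Their entries $x,z$ agree with the middle entries of adjacent tiles, with blanks at the ends. The first row spells the initial configuration. The last row contains an accepting state, and no earlier row contains a halting state.
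- **V2.** Each row has $\ell$ blocks. Their addresses, if present, are $0,\dots,\ell-1$ in order.
- **V3.** If tiles $\theta,\theta'$ occupy the same position in consecutive rows, the middle entry of $\theta'$ is $\varphi(\theta)$.

One deterministic automaton of polynomial size checks V1. For $\ell=\nu$, one more checks V2, and one per column checks V3. No $N$ is needed, so $\Sigma_c\subseteq\Sigma_o$.

For $\ell=2^\nu$, V2 is checked by $\nu+1$ deterministic automata of polynomial size. One checks that each row starts at the zero address and ends at its first all-one address. The $i$-th checks that, from each block to the next in a row, digit $i$ changes exactly when all lower digits were one.

To check V3 in this case, call a factor *suspect* if its letters begin with $\nu$ address letters and a tile $\theta$, include exactly one header, and end with a tile whose middle entry differs from $\varphi(\theta)$. A deterministic automaton of polynomial size recognizes suspect factors. Let $N$ accept a factor if it is not suspect, or if its first and last addresses differ in some digit. By guessing that digit, $N$ needs only polynomially many states. Given V1 and V2, condition V3 holds iff $N$ accepts $u_2$ for every marking.

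The valid plays are thus the encodings of accepting computation paths, and there are finitely many. At each nonhalting row, the letter player chooses $\alpha$ and the following bit determines $\beta$. The configuration written in the next row is then forced. Induction over the computation tree shows that $\varepsilon$ is winning iff the machine accepts.

### 4) Conclusion

By Claim 4 and Fact 1, existence of a strongly successful attacker is EXPTIME-hard for $\ell=\nu$ and 2EXPTIME-hard for $\ell=2^\nu$.

For a deterministic machine, a valid play exists iff the machine accepts, and this holds iff $\varepsilon$ is winning. By Claims 3 and 4, a successful attacker then exists iff the machine accepts. This gives PSPACE-hardness and EXPSPACE-hardness, respectively, and proves a) and b).

Finally, take a deterministic machine that counts in binary on its $\ell$ cells and accepts after at least $2^\ell$ steps. Claim 4 supplies a strongly successful attacker. By Claim 3, every successful attacker has at least $2^\ell$ states, which proves c). ∎
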